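# Adaptive Greedy Subset Selection on Well-Conditioned Designs: Pitfalls, Promises, and the Price of Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the largest collective influence can an adaptive search be relied on to find? Hu et al. (2024) showed that one-pass heuristics for Most Influential Subset Selection (MISS) can miss the optimum in linear regression, and that refitting after each deletion repairs one of their failure modes. We determine how far this repair extends. On every design with $n$ rows and leverage scores $O(1/n)$ that stays away from a one-way layout, there are labels and a test point for which the adaptive greedy algorithm obtains only an $O(k/n)$ fraction of the best effect of $k$ deletions. On one-way layouts it always obtains a $1-O(k/n)$ fraction. For random designs and a prescribed target we prove a dichotomy. If the target's population regression weights never vanish, the algorithm is near-optimal for all labels. If they change sign, as they do for every slope coefficient, its worst-case ratio is $\Theta(1/n)$. Searching exhaustively over $\ell$ deletions per round raises this only to $\Theta(\ell/n)$, for $C\ell\le k\le\sqrt n$.

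## 1 Introduction

A conclusion drawn from data is fragile if deleting a few samples overturns it (Broderick et al., 2020). MISS asks for the $k$ samples whose deletion moves a given target the most.

Hu et al. (2024) analyzed the standard heuristics by fixing a nearly arbitrary design matrix and then choosing the labels. In this way they showed that one-pass selection can miss the optimum as soon as one cross-leverage score is nonzero. They also proved that the adaptive greedy algorithm of Kuschnig et al. (2021) solves $2$-MISS in their cancellation model, provided the best single sample belongs to the optimal set. Finally, they hypothesized a trade-off between performance and computation.

Adaptive greedy is now the reference heuristic. It was the only method to pass all the tests of Huang et al. (2024), and recent work aims to reproduce its output faster (Weiner et al., 2026). Its known failures are particular datasets, so one might hope that it has a reasonable approximation ratio whenever the design is well-conditioned. We show that it does not.

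**Contributions.**

- We construct labels and a target that hold adaptive greedy to a ratio of $O(k/n)$ on every bounded-leverage design away from one-way layouts (Theorem 3.1). Single swaps do not improve its output.
- On random designs, for every target whose weights change sign, we construct labels that hold $\ell$-step lookahead to a ratio of $O(\ell/n)$. One-pass selection has a negative worst-case ratio (Theorem 3.2).
- We prove matching guarantees (Section 4). The rate $\ell/n$ is exact, the exceptions for one-way layouts and nonvanishing weights are necessary, and the dependence on $n$ in Theorem 3.1 cannot be improved.

## 2 Preliminaries

### 2.1 Problem statement

The design $X\in\mathbb R^{n\times d}$ has full column rank, and its rows $x_i^\top$ have first coordinate $1$. Write $N=X^\top X$ and $h_{ij}=x_i^\top N^{-1}x_j$. Given labels $y\in\mathbb R^n$, let $\hat\theta_{-S}$ be the least-squares fit without the samples in $S$. For a nonzero $x_{\rm test}$, the *actual effect* of $S$ and its optimum are
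$$A_{-S}=x_{\rm test}^\top(\hat\theta_{-S}-\hat\theta),\qquad \mathrm{OPT}=\max_{|S|\le k}A_{-S}.$$

We call $X$ *$B$-bounded* if $h_{ii}\le B^2/n$ for all $i$. Throughout, $k\ge2$ and $\delta:=k/n\le1/(4B^2)$. Every permitted deletion then leaves a Gram matrix $N_{-S}\succeq\frac34N$, so none comes close to singularity.

For every index $i$, define its *weight*, negative residual and influence estimate after deleting $S$:
$$a_i^S=x_{\rm test}^\top N_{-S}^{-1}x_i,\qquad r_i^S=x_i^\top\hat\theta_{-S}-y_i,\qquad v_i^S=a_i^Sr_i^S.$$
We omit the superscript when $S=\varnothing$. For disjoint $S$ and $U$, the normal equations give (Appendix A.1)
$$A_{-(S\cup U)}-A_{-S}=\sum_{i\in U}a_i^{S\cup U}r_i^S,\qquad \sum_{i\notin S}v_i^S=0.\tag{1}$$

We also use the whitened vectors $u_i=\sqrt n\,N^{-1/2}x_i$ and $z=n^{-1/2}N^{-1/2}x_{\rm test}$, for which $a_i=\langle z,u_i\rangle$. Positive rescaling of the target changes no ratio, so we assume $\|z\|\le2$.

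### 2.2 Greedy algorithms

The *score* of a remaining sample is either its influence estimate $v_i^S$ or its exact gain $A_{-(S\cup\{i\})}-A_{-S}$. ZAMinfluence and Leverage-Adjusted Greedy Selection (LAGS) use the first and second score, respectively. Both take up to $k$ samples with the largest positive scores at $S=\varnothing$.

The *$\ell$-lookahead algorithm* starts from $S=\varnothing$. In each round it adds a set $U$ of maximum exact gain subject to $|U|\le\min\{\ell,k-|S|\}$. It stops when $|S|=k$ or no gain is positive. The case $\ell=1$ is *adaptive greedy*, and $\ell=k$ is exhaustive search. Its worst-case ratio is
$$\rho_\ell(X,x_{\rm test})=\inf\frac{A_{-\text{output}}}{\mathrm{OPT}},$$
where the infimum is over labels with $\mathrm{OPT}>0$ and over tie-breaking.

## 3 Pitfalls of adaptivity on well-conditioned designs

### 3.1 Failure on every design away from one-way layouts

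Define
$$\kappa(X)=\sum_{i,j}|h_{ij}|\sqrt{h_{ii}h_{jj}-h_{ij}^2}.$$
This vanishes exactly when unequal rows always have zero cross-leverage. Equivalently, $X$ has only $d$ distinct rows, so the regression fits $d$ separate group means. Such a design is a *one-way layout*. A lower bound on $\kappa(X)$ is thus a quantitative form of the nonzero cross-leverage hypothesis of Hu et al.

**Theorem 3.1.** *Let $X$ be $B$-bounded with $\kappa(X)\ge\kappa$, where $0<\kappa\le1$. There is a constant $C$, bounded by a fixed polynomial in $B$ and $1/\kappa$, with the following property. For every $2\le k\le n/C$, there are labels and a test point with first coordinate $1$ for which ZAMinfluence, LAGS and adaptive greedy all return the same set $D$, and*
$$0<A_{-D}\le C\,\frac kn\,\mathrm{OPT}.$$
*Exchanging any one member of $D$ for another sample strictly decreases the effect.*

The proof is in Appendix A.2. It applies to either score, and to variants that delete several top-scoring samples between refits.

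**Reversal.** Deleting a sample changes the other weights by about $1/n$. A sample whose weight is below a small multiple of $k/n$ can therefore have its sign reversed by $k-1$ other deletions. We give such a sample a unit residual, with the sign that makes its influence nonpositive. It looks unhelpful on its own, but after the reversal it contributes order $k/n$.

**Decoys.** Since influences sum to zero, some other samples must look helpful. We use further outliers to nearly cancel the pull of the first one on the fit, so that all positive scores are $O(k/n^2)$. We then give $k$ *decoys* slightly larger scores than the rest. The algorithm spends its budget on the decoys, which are chosen so that the reversal never occurs.

### 3.2 Prescribed targets and lookahead

In the *random design model*, $d\ge2$ is fixed and $x_i=(1,\xi_i)$. The $\xi_i$ are i.i.d. on a convex body in $\mathbb R^{d-1}$, with density bounded above and below by positive constants. For a fixed target, the *population weight* is
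$$\alpha(x)=x_{\rm test}^\top\big(\mathbb E\,x_1x_1^\top\big)^{-1}x.$$
In this model, constants may depend on the distribution and the target.

**Theorem 3.2.** *Suppose $\alpha$ takes both signs on the support. For every $\eta>0$ there are $C,n_0$ such that, if $n\ge n_0$, $\ell\ge1$ and $C\ell\le k\le\sqrt n$, the following hold with probability at least $1-\eta$.*

1. *$\rho_\ell(X,x_{\rm test})\le C\ell/n$.*
2. *For some labels, ZAMinfluence and LAGS both return sets with actual effect at most $-\mathrm{OPT}/C<0$.*

The proof is in Appendix A.3.

The hypothesis holds for many natural targets. The mean of $\alpha$ is the first coordinate of $x_{\rm test}$, so $\alpha$ changes sign for every slope coefficient. For covariates uniform on the unit ball, predicting at $\xi_{\rm test}$ gives $\alpha=1+(d+1)\langle\xi_{\rm test},\xi\rangle$. This changes sign for all but a $(d+1)^{-(d-1)}$ fraction of test points.

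**Remark 3.3.** The missed effect is large on the scale used for inference. In the construction for part 1 with $\ell=1$, the optimal set moves the target by $\Omega(k)$ heteroskedasticity-robust standard errors. Adaptive greedy moves it by $O(k/n)$ standard errors.

> **Takeaway:** Good conditioning does not give adaptive greedy a constant approximation ratio. Neither does exhaustive search over a small constant fraction of the budget in each round.

## 4 Promises that hold for all labels

We first show that stable weights suffice for near-optimality.

**Proposition 4.1.** *Suppose $|a_j^{S\cup\{i\}}-a_j^S|\le(\nu/k)|a_j|$ for all $j$, all $|S|<k$ and all $i\notin S$. Then $\rho_\ell\ge1-5\nu$ for every $\ell$.*

*Proof.* We may assume $\nu\le1/5$. Let $p_1\ge p_2\ge\cdots$ be the positive parts of the $v_i$, and let $V=p_1+\dots+p_k$. Since $|a_j^Sr_j-v_j|\le\nu|v_j|$, Eq. (1) gives $\mathrm{OPT}\le(1+\nu)V$.

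Every visited set has $A_{-S}\ge0$. Hence $(1-\nu)\sum_S(v_j)_-\le(1+\nu)V$, and so $\sum_S|v_j|\le3V$. If $U$ consists of at most $b$ remaining samples with positive $v_i$, then
$$A_{-(S\cup U)}-A_{-S}=\sum_Ua_i^{S\cup U}r_i+\sum_S(a_j^{S\cup U}-a_j^S)r_j\ge(1-\nu)\sum_Uv_i-\frac{3b\nu V}k.$$
A round from size $s$ to size $s+b$ therefore gains at least $\sum_{t=s+1}^{s+b}[(1-\nu)p_t-3\nu V/k]$. If the algorithm stops at size $s<k$, the bracket is nonpositive for $t=s+1$, and hence for all later $t$. The total gain is thus at least $(1-4\nu)V\ge(1-5\nu)\mathrm{OPT}$. ∎

When weights can reverse, a weaker guarantee survives.

**Theorem 4.2.** *Let $X$ be $B$-bounded and $1\le\ell\le k\le\sqrt n$. Suppose that, for some $\beta\in(0,1]$ and $\Gamma\ge1$:*

- *(H1) $\frac1n\sum_j|a_j\langle u_j,w\rangle|\ge\beta\|w\|$ for all $w\in\mathbb R^d$;*
- *(H2) at most $\Gamma\sqrt n$ samples have $|a_i|<8B^3/\sqrt n$.*

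*Let $a_{(2)}$ be the second smallest $|a_i|$. There are $c>0$ and $n_0$, depending only on $B,\beta,\Gamma$, such that for $n\ge n_0$,*
$$\rho_1\ge c\min\{1/n,\ a_{(2)}\},\qquad \rho_\ell\ge c\,\ell/n\quad(\ell\ge2).$$

The proof is in Appendix B.1. In Appendix B.2 we deduce that the constructions of Section 3 are sharp in the following senses.

**Corollary 4.3.**

1. *On a $B$-bounded one-way layout, $\rho_\ell\ge1-10B^2k/n$ for every target.*
2. *For $x_i=(1,i)$ and fixed $k\ge2$, we have $\inf_{x_{\rm test}}\rho_1=\Theta(1/n)$.*
3. *In the random design model, if $\alpha$ has no zero on the support, then $\rho_\ell\ge1-Ck/n$ with probability tending to one.*
4. *In Theorem 3.2, part 1 can be strengthened to $\ell/(Cn)\le\rho_\ell\le C\ell/n$.*

> **Takeaway:** For sign-changing targets on random designs, adaptivity raises the worst-case ratio from a negative number to $\Theta(1/n)$. Examining all subsets of size up to $\ell$ in each round gains a further factor of order $\ell$.

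## 5 Discussion

**Performance and computation.** Corollary 4.3 quantifies, for the lookahead family, the trade-off hypothesized by Hu et al. The ratio grows linearly in $\ell$ up to $\ell=k/C$, where it is still $O(k/n)$, and it equals $1$ at $\ell=k$. This is a statement about these algorithms, and it does not assert computational hardness.

**The target function.** The weights do not depend on the labels. One can therefore inspect them before seeing any outcomes: on a bounded-leverage design, weights bounded away from zero certify that adaptive greedy is near-optimal.

**Limitation and future direction.** Our labels are chosen adversarially, and we make no claim of failure under independent noise. Theorem 3.1 is shown to be tight only for fixed $k$ and $d=2$. The exact rate for random designs is proved for fixed dimension, bounded support and $C\ell\le k\le\sqrt n$. We do not treat targets for which $\alpha$ vanishes only on the boundary of the support.

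## 6 Related work

**Failures of greedy selection.** The closest work is Hu et al. (2024), from whom we take the approach of fixing the design and choosing the labels. Their negative results, including their remark that adaptive greedy fails under amplification by repeated samples, establish suboptimality without a rate. Huang et al. (2024) exhibit failures of additive approximations. Moitra and Rohatgi (2023) and Rubinstein and Hopkins (2025) give datasets on which greedy search misses a small influential set; the latter obtain one by perturbing a rare indicator feature. Konrad and Kuschnig (2026) give a five-point example. To our knowledge, no earlier work proves a vanishing ratio throughout a class of well-conditioned designs, or determines the order of that ratio.

**Algorithms for MISS.** Konrad and Kuschnig (2026) solve the univariate problem with fixed residualized inputs exactly. Weiner et al. (2026) search over blocks of deletions within a screened pool. Our lookahead algorithm is their method without screening and with smaller blocks allowed.

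**Broader context.** Deletion formulas and masking are classical (Belsley et al., 1980). Implied regression weights and their signs are studied in causal inference by Chattopadhyay and Zubizarreta (2023). Our proof uses volume sampling (Deshpande et al., 2006) and rederives a case of its inverse-moment bound (Avron and Boutsidis, 2013).

## 7 Conclusion

On bounded-leverage designs, adaptive greedy is near-optimal for all labels when the weights are stable. Away from one-way layouts, some target has weights that can be reversed, and the algorithm can then miss nearly all of the available influence.

## Appendix A. Omitted details from Section 3

### A.1 Preparation work

We have $\frac1n\sum_iu_iu_i^\top=I$ and $\|u_i\|\le B$, so $d\le B^2$. The intercept gives $h_{ii}\ge1/n$, that is, $\|u_i\|\ge1$. For $|S|\le k$, put
$$P_S=\Big(I-\frac1n\sum_{j\in S}u_ju_j^\top\Big)^{-1},\qquad \vartheta_S=\frac1nP_S\sum_{i\notin S}u_iy_i.$$
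Then $\|P_S\|\le2$ and $\|P_S-I\|\le2B^2\delta$. Moreover,
$$a_i^S=\langle z,P_Su_i\rangle,\qquad r_i^S=\langle u_i,\vartheta_S\rangle-y_i,\qquad A_{-S}=n\langle z,\vartheta_S-\vartheta_\varnothing\rangle.$$

The normal equations read $\sum_{i\notin S}u_ir_i^S=0$. Subtracting those for $S$ and $S\cup U$ gives $\vartheta_{S\cup U}-\vartheta_S=\frac1nP_{S\cup U}\sum_{U}u_ir_i^S$. These two facts yield (1).

The identity $P_S-I=(\frac1n\sum_Su_ju_j^\top)P_S$ gives
$$a_i^S-a_i=\frac1n\sum_{j\in S}a_j\langle u_j,P_Su_i\rangle,\qquad |a_i^S-a_i|\le\frac{2B^2}n\sum_{j\in S}|a_j|\le4B^3\delta.\tag{2}$$
For $i\notin S$ and $|S|<k$, the Sherman–Morrison formula gives
$$a_i^{S\cup\{i\}}=\frac{a_i^S}{1-\langle u_i,P_Su_i\rangle/n}.\tag{3}$$
The exact gain of $i$ is therefore $v_i^S$ times a factor in $[1,2]$.

**Lemma A.1 (Reversal).** *Let $0<\beta\le1$ and $\delta\le\beta/(64B^5)$. Suppose an index $o$ satisfies $\frac1n\sum_j|a_j\langle u_j,u_o\rangle|\ge\beta$ and $|a_o|\le\beta/(16B^2)$. For $\sigma=\pm1$, let*
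$$H_\sigma=\{j:\sigma a_j\langle u_j,u_o\rangle\ge\beta/8\}.$$
*Then $|H_\sigma|\ge\beta n/(16B^3)$. Its members have $|a_j|\ge\beta/(8B^2)$, so $o\notin H_\sigma$. Every $J\subseteq H_\sigma$ with $|J|\le k$ satisfies*
$$\sigma a_o^J\ge\frac{\beta|J|}{16n}-|a_o|.$$
*If $|J|<k$ and the right side is nonnegative, the same bound holds for $\sigma a_o^{J\cup\{o\}}$.*

*Proof.* The numbers $\sigma a_j\langle u_j,u_o\rangle$ have mean $\sigma a_o$, so their positive parts have mean at least $\beta/4$. Each is at most $2B^3$, which gives the bound on $|H_\sigma|$. The bound on $|a_j|$ follows from $|\langle u_j,u_o\rangle|\le B^2$.

In the sum in (2), replacing $P_J$ by $I$ changes each summand by at most $4B^5\delta\le\beta/16$. This proves the displayed inequality, and (3) gives the last claim. ∎

**Lemma A.2 (Decoys).** *Let $\varepsilon>0$. Let $D$ be a set of $k$ indices, the decoys, with $|a_j|\ge102B^3\delta$. Let $e\in\mathbb R^n$ vanish on $D$ and satisfy $\|\sum_ie_iu_i\|\le n\varepsilon$. Call the indices in its support outliers. Set*
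$$y_i=-e_i\quad(i\notin D),\qquad y_j=-102B^2\varepsilon/a_j\quad(j\in D).$$
*If $|S|,|S'|\le k$ and $S$ contains no outlier, then*
$$|a_i^{S'}(r_i^S-e_i)|\le16B^2\varepsilon\quad(i\notin D),\qquad 35B^2\varepsilon\le a_j^{S'}r_j^S\le169B^2\varepsilon\quad(j\in D).\tag{4}$$
*If also $|S|<k$, then under either score, every remaining decoy scores in $[35B^2\varepsilon,338B^2\varepsilon]$, and every remaining non-decoy with $a_i^Se_i\le\varepsilon$ scores at most $34B^2\varepsilon$.*

*Proof.* The decoys contribute at most $kB\varepsilon/(B\delta)=n\varepsilon$ to the norm of $\sum_{i\notin S}u_iy_i$. The outliers also contribute at most $n\varepsilon$. Hence $\|\vartheta_S\|\le4\varepsilon$ and $|r_i^S+y_i|\le4B\varepsilon$.

Every weight has absolute value at most $4B$. For a decoy, (2) gives $a_j^{S'}/a_j\in[\frac12,\frac32]$. These bounds prove (4), and the bounds on scores follow from (3). ∎

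### A.2 Proof of Theorem 3.1

In this proof, $C$ and $1/c$ denote quantities bounded by polynomials in $B$ and $1/\kappa$. The upper bound on $\delta$ is chosen last. Since $\kappa(X)>0$, we have $d\ge2$. Put $\beta=\kappa/(4d^2)$.

**Step 1: Reduction to a plane.** We find a set $T$ of $d-2$ indices, a disjoint set $W$ with $|W|\ge cn$, and $\gamma\ge c$, such that every $o\in W$ has two properties:

- The vectors $(u_i)_{i\in T\cup\{o\}}$ have least singular value at least $\gamma$.
- A unit normal $z_o$ to their span satisfies $b_o:=\frac1n\sum_j|\langle z_o,u_j\rangle\langle u_j,u_o\rangle|\ge2\beta$.

Draw $d$ indices in sequence. At draw $m$, choose $i$ with probability equal to the squared distance of $u_i$ from the span of the earlier draws, divided by $(d-m+1)n$. A tuple with matrix $Y$ has probability $\det(Y)^2/(d!\,n^d)$, so the draws are exchangeable. Let $T$ be the first $d-2$ draws and $o$ the next.

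Let $w_{ij}=n(h_{ii}h_{jj}-h_{ij}^2)^{1/2}$ be the area spanned by $u_i$ and $u_j$. Applying Cauchy–Binet in their orthogonal complement gives
$$\mathbb E\big[\mathbf 1_{o=i}\langle z_o,u_j\rangle^2\big]=\sum_{t_1,\dots,t_{d-2}}\frac{\det(u_{t_1},\dots,u_{t_{d-2}},u_i,u_j)^2}{d!\,n^{d-1}}=\frac{w_{ij}^2}{d(d-1)n}.$$
When $o=i$, we have $|\langle z_o,u_j\rangle|\le w_{ij}/\|u_i\|\le w_{ij}$. Therefore $\mathbb E[\mathbf 1_{o=i}|\langle z_o,u_j\rangle|]\ge w_{ij}/(d^2n)$, and $\mathbb E\,b_o\ge\kappa(X)/d^2\ge4\beta$. Cauchy–Schwarz gives $b_o\le B$, so $b_o\ge2\beta$ with probability at least $2\beta/B$.

Next, $\|Y^{-1}\|_F^2$ is the sum of the inverse squared distances of each drawn vector from the span of the others. The last draw contributes at most $1$ in expectation, so $\mathbb E\|Y^{-1}\|_F^2\le d$ by exchangeability. By Markov's inequality, both properties hold with probability at least $\beta/B$, for $\gamma=\sqrt{\beta/(Bd)}$.

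Fix a $T$ for which the conditional probability is at least $\beta/B$. Each value of $o$ has conditional probability at most $B^2/(2n)$. This gives $|W|\ge2\beta n/B^3$.

**Step 2: A crowded arc.** For $j\in W$, project $u_j$ onto the plane orthogonal to $(u_t)_{t\in T}$. The projection has norm in $[\gamma,B]$, and the line it spans is a point on the circle $\mathbb R/\pi\mathbb Z$. Writing $\angle$ for distance on this circle,
$$\tfrac\gamma2\angle(o,j)\le|\langle z_o,u_j\rangle|\le B\angle(o,j)\qquad(o,j\in W).\tag{5}$$

Set $K=B\sqrt d/\gamma$ and $K'=\max\{2\pi n/|W|,\ 2B^3(102+6K)/\gamma\}$. Divide the circle into an even number of equal arcs of length $\omega\in[K'\delta,2K'\delta]$, and color them alternately. Call an arc *heavy* if it contains at least $k$ members of $W$. The other arcs contain at most $\pi n/K'\le|W|/2$ members in total. Hence the heavy arcs of some color contain at least $|W|/4$ members.

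Assign to each of these arcs the length $L$ from its left endpoint to the left endpoint of the next one, with $L=\pi$ if there is only one. The lengths sum to $\pi$, and each is at least $2\omega$. Some arc therefore contains at least $|W|L/(4\pi)$ members. Fix a member $o$ of this arc, and let $Q$ be its other members. Since $k\ge2$,
$$|Q|\ge cnL.$$

For $j\in Q$, expand $u_j-\langle z_o,u_j\rangle z_o$ in the vectors indexed by $T\cup\{o\}$. The coefficients have absolute value at most $B/\gamma$. Since $\omega\le\pi/3$, the coefficient of $u_o$ has absolute value at least $\gamma/(2B)$. Dividing by it and using (5), we obtain a vector $f^j$ supported on $T\cup\{o,j\}$ with
$$f^j_o=1,\qquad f^j_j\ne0,\qquad\|f^j\|_\infty\le C,\qquad\Big\|\sum_if^j_iu_i\Big\|\le C\delta.$$
Let $\bar f$ be the average of the $f^j$. Then $|\bar f_j|\le C/(nL)$ for $j\in Q$.

**Step 3: Target, outliers and decoys.** We will take $e$ to be $\bar f$ or some $\pm f^j$. In either case $|e_o|=1$ and $\|\sum_ie_iu_i\|\le C\delta$. We choose $z$ and a set $D$ of $k$ non-outliers with $|a_j|\ge102B^3\delta$ so that
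$$\|z-z_o\|\le C\delta,\qquad|a_o|\le\frac{\beta\delta}{64},\qquad a_i^Se_i\le\frac{C\delta}n\quad\text{for all }i\text{ and all }S\subseteq D.\tag{6}$$

For small $\delta$, the first two conditions imply that $\|z\|\le2$ and that Lemma A.1 applies to $o$. They also give $|a_i|\le C\delta$ on $T\cup\{o\}\cup Q$, so $H_{\pm1}$ contain no outliers.

Any prescribed weights of absolute value at most $\mu$ on $T\cup\{o\}$ are realized by some $z$ with $\|z-z_o\|\le\mu\sqrt d/\gamma$. For this $z$,
$$|a_j-\langle z_o,u_j\rangle|\le K\mu\quad\text{for all }j.\tag{7}$$

*Case 1: $L\le\beta/(384B^3)$.* Let $D$ consist of $k$ members of the next heavy arc of the chosen color. Put $\mu=6B^3\delta L\le\beta\delta/64$. For the $e$ specified below, prescribe $a_i=-\mu\operatorname{sgn}(e_i)$ on $T\cup\{o\}$.

For $j\in D$, we have $\omega\le\angle(o,j)\le2L$. By (5), (7) and the choice of $K'$, it follows that $102B^3\delta\le|a_j|\le3BL$. By (2), deleting any $S\subseteq D$ then moves every weight by at most $\mu$. Hence $a_i^Se_i\le0$ on $T\cup\{o\}$. It remains to choose $e$ and check the indices in $Q$.

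- Suppose some $j\in Q$ has $|\langle z_o,u_j\rangle|\ge(K+1)\mu$. Take $e=\pm f^j$, with the sign making $e_j\langle z_o,u_j\rangle<0$. Then (7) gives $a_j^Se_j\le0$.
- Otherwise take $e=\bar f$. Every $j\in Q$ has $|a_j^S|\le(2K+2)\mu\le C\delta L$ and $|e_j|\le C/(nL)$. Thus $a_j^Se_j\le C\delta/n$.

*Case 2: $L>\beta/(384B^3)$.* Take $e=\bar f$. Prescribe $a_o=0$ and $a_t=-4B^3\delta\operatorname{sgn}(e_t)$ for $t\in T$. Let $D$ consist of $k$ members of $H_{-1}$; their weights are large enough when $\delta$ is small.

For $S\subseteq D$, Lemma A.1 gives $a_o^Se_o\le0$, and (2) gives $a_t^Se_t\le0$ on $T$. On $Q$, we have $|a_j^S|\le C\delta$ and $|e_j|\le C/n$. This proves (6) in both cases.

**Step 4: Comparing the effects.** Apply Lemma A.2 with $\varepsilon=C\delta/n$. At every $S\subsetneq D$, each remaining decoy has a positive score that exceeds the score of every non-decoy. All three algorithms therefore return $D$, and taking $S=D\setminus\{j\}$ proves the claim about swaps. By (1) and (4),
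$$0<A_{-D}\le169B^2k\varepsilon\le C\delta^2.$$

Now choose $J\subseteq H_{e_o}\setminus D$ of size $k-1\ge k/2$. By Lemma A.1, (1) and (4),
$$\mathrm{OPT}\ge A_{-(J\cup\{o\})}\ge\frac{\beta\delta}{64}-16B^2k\varepsilon\ge\frac{\beta\delta}{128}.\tag{8}$$
This proves the bound on the ratio.

Finally, after enlarging $C$, all the conclusions follow from finitely many strict inequalities that are continuous in the target. We may thus perturb $x_{\rm test}$ to make its first coordinate nonzero. Divide $x_{\rm test}$ by that coordinate, and negate $y$ if the coordinate was negative. This multiplies all scores and effects by one positive number. ∎

### A.3 Proof of Theorem 3.2

By an affine change of covariates and a rescaling of the target, assume that $\mathbb E\,x_1x_1^\top=I$ and $\alpha(x)=\langle t,x\rangle$ with $\|t\|=1$. Put $\hat\Sigma=N/n$ and normalize $z=\hat\Sigma^{-1/2}t$, so that $a_i=\langle\hat\Sigma^{-1}t,x_i\rangle$.

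With probability tending to one, $X$ is $B$-bounded for a constant $B$, we have $\frac12\le\|z\|\le2$, and (H1) holds for a constant $\beta$. The last claim follows from the uniform law of large numbers, since $\mathbb E|\langle w,x_1\rangle\langle w',x_1\rangle|$ has a positive minimum over unit vectors $w,w'$.

We need to count weights in intervals of length about $1/n$, although $\hat\Sigma$ fluctuates at scale $n^{-1/2}$. The next lemma handles this dependence.

**Lemma A.3.** *Fix $b>0$. Let $\mathcal I\subseteq[-n^{-9/20},n^{-9/20}]$ be a deterministic interval of length at least $b/n$. Outside an event of probability $o(1)$, the count $\#\{i:a_i\in\mathcal I\}$ lies between two conditionally binomial variables with means in $[cn|\mathcal I|,Cn|\mathcal I|]$. The same holds if we count only samples in a fixed ball inside the support, centered at a zero of $\alpha$. The constants $c,C$ do not depend on $b$.*

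*Proof.* Let $q=n^{-2/5}$. The slab $\{|\alpha(x)|\le q\}$ has probability $p=\Theta(q)$, because the zero set of $\alpha$ crosses the interior of the support. Let $\mathcal F$ record which samples lie in the slab and the values of all other samples. Given $\mathcal F$, the $m$ samples in the slab are i.i.d. from the conditioned law.

Let $\bar\Sigma=\mathbb E[\hat\Sigma\mid\mathcal F]$. Jensen's inequality gives $\mathbb E\|\bar\Sigma-I\|=O(n^{-1/2})$. We may therefore restrict to the $\mathcal F$-measurable event that $\|\bar\Sigma-I\|\le n^{-9/20}$ and $np/2\le m\le2np$. On this event, $\bar a(x)=\langle\bar\Sigma^{-1}t,x\rangle$ is uniformly within $o(q)$ of $\alpha(x)$.

We have
$$\hat\Sigma^{-1}t-\bar\Sigma^{-1}t=-\hat\Sigma^{-1}\cdot\frac1n\sum_{i\text{ in the slab}}\Big(\bar a(x_i)x_i-\mathbb E[\bar a(x_i)x_i\mid\mathcal F]\Big).$$
The normalized sum has conditional second moment $O(mq^2/n^2)=O(n^{-11/5})$. Hence $n\max_i|a_i-\bar a(x_i)|\to0$ in probability.

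The count is thus sandwiched between the counts of $\bar a(x_i)$ in the intervals concentric with $\mathcal I$ of half and twice its length. The corresponding regions lie inside the slab and have volume $\Theta(|\mathcal I|)$, with or without the restriction to the ball. Given $\mathcal F$, these counts are binomial with the stated means. ∎

**Choosing the samples.** Choose affinely independent zeros $p_1,\dots,p_{d-1}$ of $\alpha$ in the relative interior of the support, and let $p_0$ be their average. Then $p_1,\dots,p_{d-1},t$ is a basis of $\mathbb R^d$. By continuity, there are small fixed balls around the $p_m$ such that any points $p'_m$ in them satisfy
$$p_0'=\sum_{m=1}^{d-1}\lambda_mp'_m+\lambda t,\qquad\lambda_m\in[1/(2d),2].\tag{9}$$
We take the balls around $p_1,\dots,p_{d-1}$ to be disjoint.

Choose constants $K$, then $M$, sufficiently large, and require $k/\ell$ to exceed a sufficiently large constant. A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $4/\mu$. By Lemma A.3, with probability at least $1-\eta/2$ we can therefore find:

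- a set $D$ of $k$ samples with weights in $[102B^3\delta,K\delta]$;
- a sample $o$ in the ball around $p_0$ with $a_o\in[M\ell/n,2M\ell/n]$;
- for each $m\ge1$, a sample $i_m$ in the ball around $p_m$ with weight in $[-2M\ell/n,-M\ell/n]$.

These samples are distinct. Using (9), set $e_o=-1$ and $e_{i_m}=\lambda_m$, with all other entries zero. Then $\sum_ie_iu_i$ is parallel to $z$, so
$$\Big\|\sum_ie_iu_i\Big\|=\frac{|\sum_ie_ia_i|}{\|z\|}\le\frac{8dM\ell}n.$$
Use the labels of Lemma A.2 with $\varepsilon=8dM\ell/n^2$.

**Proof of part 1.** Suppose $|S'|\le k$ and $S'$ has at most $\ell$ non-decoys. Since $k\delta\le1$, Eq. (2) gives
$$|a_i^{S'}-a_i|\le\frac{2B^2}n(K+2B\ell)\le\frac{M\ell}{2n}.$$
Consequently every outlier satisfies
$$a_i^{S'}e_i\le-\frac{M\ell}{4dn}.\tag{10}$$

Consider a round starting at $S\subsetneq D$. A remaining decoy has positive gain, so the algorithm selects a nonempty block $U$. If $U$ contained an outlier, then (1), (4) and (10) would bound its gain by
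$$-\frac{M\ell}{4dn}+169B^2\ell\varepsilon,$$
which is negative for large $n$. So $U$ contains no outlier.

If $U$ contained another non-decoy $i$, we could apply Lemma A.2 at $(S\cup U)\setminus\{i\}$, using (10). This set has fewer than $k$ members, so a decoy remains, and replacing $i$ by that decoy would improve $U$. Hence $U\subseteq D$.

By induction the output is $D$, whose effect is at most $169B^2k\varepsilon$. For large $n$, Lemma A.1 applies to $o$, and $H_{-1}$ contains no decoys or outliers. Since $k/\ell$ is large, $|a_o|\le\beta\delta/64$, so (8) holds. The ratio is therefore $O(k\varepsilon/\delta)=O(\ell/n)$.

For $\ell=1$, Eq. (4) shows that the $d$ outliers have $|v_i|=\Theta(1/n)$ and all other samples have $|v_i|=O(n^{-2})$. The robust standard error $(\sum_iv_i^2)^{1/2}$ is thus $\Theta(1/n)$, which proves Remark 3.3.

**Proof of part 2.** Repeat the construction for $\ell=1$ with two changes. Choose $o$ with $a_o\in[-4M/n,-3M/n]$, and take $D\subseteq H_{+1}$. This succeeds with probability at least $1-\eta/2$.

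The score of $o$ is now at least $3M/n-16B^2\varepsilon$, which exceeds all other scores. By Lemma A.2 the decoys come next. Each one-pass algorithm therefore returns $J\cup\{o\}$ for some $J\subseteq D$ of size $k-1$. Since $e_o=-1$, Lemma A.1 and (4) give
$$A_{-(J\cup\{o\})}\le-\frac{\beta\delta}{64}+169B^2k\varepsilon\le-\frac{\beta\delta}{128}.$$
By (2), every outlier has weight $O(\delta)$ after any permitted deletion. Hence (1) and (4) give $0<A_{-\{o\}}\le\mathrm{OPT}\le C\delta$. ∎

## Appendix B. Omitted details from Section 4

### B.1 Proof of Theorem 4.2

Here constants depend only on $B,\beta,\Gamma$. Let $G$ be the effect of the output. Call $i$ *near* if $|a_i|<8B^3/\sqrt n$, and *far* otherwise. By (2), far samples satisfy $a_i^S/a_i\in[\frac12,\frac32]$ for all $|S|\le k$.

For $|R|\le k-\ell$, let $g(R)\ge0$ be the best gain from at most $\ell$ further deletions. The first $\lfloor k/\ell\rfloor$ rounds start from such sets. Either the algorithm stops during these rounds, or their gains sum to at most $G$. In both cases, $g(\varnothing)\le G$ and some visited set $S$ satisfies
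$$|S|\le k-\ell,\qquad A_{-S}\ge0,\qquad g(S)\le\min\{G,\ 2\ell G/k\}.$$

**Step 1: Total influence.** Let $R\in\{\varnothing,S\}$. By (3), every remaining sample has $v_i^R\le G$. Delete the $\ell$ far samples with the largest positive $v_i^R$, or all of them if there are fewer. By (1), this gains at least a third of the sum of their influences. Hence
$$\sum_{i\text{ far},\,i\notin R}(v_i^R)_+\le\frac{3n}\ell\,g(R).\tag{11}$$
Influences sum to zero, so (H2) and $\ell\le\sqrt n$ give
$$\sum_{i\notin R}|v_i^R|\le\frac{6nG}\ell+2\Gamma\sqrt n\,G\le\frac{CnG}\ell.\tag{12}$$

**Step 2: The fit moves little.** Let $\Delta=\vartheta_S-\vartheta_\varnothing$, and let $F$ be the set of far samples outside $S$. At most $(\Gamma+1)\sqrt n$ samples lie outside $F$. For $i\in F$,
$$|a_i\langle u_i,\Delta\rangle|=|a_i(r_i^S-r_i)|\le2|v_i^S|+|v_i|.$$
By (H1) and (12), $\beta n\|\Delta\|\le CnG+C\sqrt n\,\|\Delta\|$. For large $n$, this gives $\|\Delta\|\le CG$.

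**Step 3: Near samples carry little influence.** By (11),
$$\sum_Fa_ir_i^S\le2\sum_F(v_i^S)_+\le12nG/k.$$
On the other hand, $\sum_iv_i=0$ and $\sum_ia_i\langle u_i,\Delta\rangle=A_{-S}\ge0$. Using $-v_i\ge|v_i|-2G$, we obtain
$$\sum_Fa_ir_i^S=A_{-S}-\sum_{i\notin F}v_i-\sum_{i\notin F}a_i\langle u_i,\Delta\rangle\ge\sum_{i\notin F}|v_i|-C\sqrt n\,G.$$
Since $\sqrt n\le n/k$, these two bounds give
$$\delta\sum_{i\text{ near}}|v_i|\le CG.\tag{13}$$

**Step 4: Bounding the residuals.** Set $\tau=a_{(2)}$ if $\ell=1$, and $\tau=\beta\ell/(64n)$ otherwise. We may assume $\tau>0$. We claim that
$$\delta\|r\|_1\le C\,(n/\ell+1/\tau)\,G.\tag{14}$$
Far samples have $|a_i|\ge\delta$, so their contribution is at most $CnG/\ell$ by (12). Near samples with $|a_i|\ge\tau$ contribute at most $CG/\tau$ by (13).

If $\ell=1$, at most one sample is left. The intercept gives $\sum_ir_i=0$, so its absolute residual is at most the sum of the others. This proves (14).

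If $\ell\ge2$, consider a near sample $o$ with $|a_o|<\tau$ and $r_o\ne0$. Lemma A.1 applies by (H1). Let $\sigma=\operatorname{sgn}r_o$, and let $J$ consist of the $\ell-1$ members of $H_\sigma$ with the smallest $|v_j|$. These samples are far when $n$ is large, and (12) gives $\sum_J|v_j|\le CG$. The lemma gives $\sigma a_o^{J\cup\{o\}}\ge\tau$, so
$$G\ge g(\varnothing)\ge A_{-(J\cup\{o\})}\ge\tau|r_o|-CG.$$
Thus $|r_o|\le CG/\tau$. There are at most $\Gamma\sqrt n\le\Gamma/\delta$ such samples, which proves (14).

**Step 5: Conclusion.** For any $|U|\le k$, Eqs. (1), (2) and (14) give
$$A_{-U}\le\sum_Uv_i+4B^3\delta\|r\|_1\le kG+C(n/\ell+1/\tau)G.$$
Since $k\le n/\ell$, both bounds follow. ∎

### B.2 Proof of Corollary 4.3

**Part 1.** A group of size $m$ has leverage $1/m$, so $m\ge n/B^2\ge4k$. After $s$ deletions from this group, its weights are $a_jm/(m-s)$. One more deletion from the group changes them by at most $2|a_j|/m$, and deletions from other groups do not change them. Apply Proposition 4.1 with $\nu=2B^2\delta$.

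**Part 2.** Up to an orthogonal transformation, $u_i=(1,s_i)$, where the $s_i\in[-\sqrt3,\sqrt3]$ are equally spaced with spacing at least $\sqrt{12}/n$. Thus we may take $B=2$. Also, $\kappa(X)=n^{-2}\sum_{i,j}|1+s_is_j||s_i-s_j|$ converges to a positive integral. Theorem 3.1 gives the upper bound.

For the lower bound, let $w$ be a unit vector. If $|w_2|\le1/4$, then all $|\langle w,u_i\rangle|\ge1/2$. Otherwise these inner products are spaced at least $1/(2n)$ apart. In either case, for $n\ge20$, at most $n/4$ of them lie in $[-1/20,1/20]$. For every unit $z$, it follows that (H1) holds with $\beta=1/800$, that (H2) holds with an absolute constant, and that $a_{(2)}\ge1/(4n)$. Apply Theorem 4.2.

**Part 3.** Normalize as in Appendix A.3. Since $\hat\Sigma\to I$, we have $\min_j|a_j|\ge c$ with probability tending to one. The resolvent identity gives
$$|a_j^{S\cup\{i\}}-a_j^S|=\frac1n\big|a_i^S\langle u_i,P_{S\cup\{i\}}u_j\rangle\big|\le\frac{8B^3}n.$$
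Apply Proposition 4.1 with $\nu=8B^3\delta/c$.

**Part 4.** Condition (H1) was verified in Appendix A.3. By Lemma A.3 and Markov's inequality, (H2) fails with probability $O(1/\Gamma)+o(1)$, and $\min_i|a_i|<b/n$ with probability $O(b)+o(1)$. Choose $\Gamma$ large and $b$ small in terms of $\eta$. Theorem 4.2 then gives the lower bound with probability at least $1-\eta/2$. Theorem 3.2, applied with $\eta/2$, gives the upper bound. ∎
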